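\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fB}{\mathfrak{B}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Deep Density-Ratio Fitting with a Short Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the estimation error bound of Gao, Huang, Jiao and Liu for least-squares density-ratio fitting with ReLU networks near a low-dimensional manifold. First, the ratio is approximated by a nearest-neighbour rule, which we write in one formula as a network with two hidden layers. We then bound the stochastic error by rounding the network outputs and counting the resulting vectors with Warren's inequality. The argument needs no random projection, extension theorem, bit extraction or chaining. It gives the original rate and prefactor for the original network sizes. It also makes explicit how close to the manifold the data must lie. The original proof uses such a condition without including it in the statement, and we show that it cannot be omitted.
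\end{abstract}

\section{Introduction}
Comparing two distributions through samples is a basic task in machine learning, and the ratio of their densities is a natural tool for it. In the generative method of Gao, Huang, Jiao and Liu \cite{gao20}, particles move along a velocity field computed from such a ratio, which is fitted by a ReLU network at every step. The main statistical guarantee of that paper, its Theorem 2.3, concerns this fit. For a Lipschitz ratio and data near an $\fm$-dimensional manifold in $\mathbb{R}^m$, it bounds the mean squared error by a multiple of $n^{-2/(2+\cM)}$, where $n$ is the sample size and $\fm\ll\cM\ll m$.

The proof in \cite{gao20} has two parts. For the approximation error, it embeds the manifold in $\mathbb{R}^{\cM}$ by a random projection \cite{baraniuk09}, extends the projected ratio to a cube, and applies the bit-extraction networks of Shen, Yang and Zhang \cite{shen20}. For the stochastic error, it uses symmetrization, contraction, Gaussian complexity and chaining, followed by a bound on covering numbers through the VC-dimension and a bound on that dimension \cite{bartlett19}.

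In this paper we show that most of these tools can be dropped. The prescribed width and size grow with an exponent determined by $\cM$, whereas a net of the manifold grows with an exponent determined by $\fm$. Since $\fm\ll\cM$, we can afford one neuron for every \emph{pair} of net points. That is enough to find the nearest net point directly in $\mathbb{R}^m$. The prescribed size also has logarithmic factors to spare, so rounding at a single scale replaces chaining. The only non-elementary input to the two resulting lemmas is the classical bound on the number of sign patterns of polynomials, on which the VC-dimension bound used in \cite{gao20} also rests.

\section{Notation, background and theory}
Let $\nu$ be a distribution on $\mathbb{R}^m$ with density $p$, and let $q=rp$ be a second probability density. Thus $r\ge0$ and $\int r\,\mathrm{d}\nu=1$. Throughout, $r\le B$, which forces $B\ge1$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, $\|\cdot\|_2$ for the Euclidean norm, and $\sigma(u)=\max\{u,0\}$. Balls are closed and Euclidean, and logarithms are natural. All proofs are in the appendix.

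\subsection{Least-squares density-ratio fitting}
A ReLU network is a composition of affine maps with $\sigma$ applied coordinatewise between them. Its depth is the number of hidden layers, and its width is the largest number of units in a hidden layer. Its size is the total number of weights and biases, as in \cite{bartlett19,jiao23}. Let $\cH$ consist of the networks $R:\mathbb{R}^m\to\mathbb{R}$ of depth at most $\cD$, width at most $\cW$ and size at most $\cS$ that satisfy $\|R\|_\infty\le2B$. The weights may be arbitrarily large.

Given independent i.i.d.\ samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, the estimator is any measurable choice of
\begin{equation}\label{est}
\widehat R\in\arg\min_{R\in\cH}\widehat\fB(R),\qquad
\widehat\fB(R)=\frac1n\sum_{i=1}^n\big(R(X_i)^2-2R(Y_i)\big).
\end{equation}
As in \cite{gao20}, a minimizer is assumed to exist. In particular, $\cH$ is nonempty.

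\subsection{Approximation error and stochastic error}
\begin{lemma}\label{lem1}
Suppose that $r$ is $L$-Lipschitz on a Borel set $\Omega$ with $\nu(\Omega)=1$, and that $K$ balls of radius $\rho$ cover $\Omega$. Then there are networks $R_\lambda:\mathbb{R}^m\to[0,B]$, $\lambda>0$, of depth $2$, width $K^2$ and size at most $mK^2+5K^3$, such that
\[
\lim_{\lambda\to\infty}\|R_\lambda-r\|^2\le\min\{2L\rho,\,(2L\rho)^2\}.
\]
If $K=1$, they are constant functions.
\end{lemma}

\begin{lemma}\label{lem2}
For $\cD,\cS\ge1$, the estimator \eqref{est} satisfies
\[
\E\|\widehat R-r\|^2\le\inf_{R\in\cH}\|R-r\|^2+70B^2\sqrt{\frac{\cD\cS\log(10n\cS)}{n}}.
\]
\end{lemma}

\subsection{Estimation error}
Let $\fM\subseteq[-c,c]^m$ be a compact Riemannian submanifold without boundary, of dimension $\fm\ge1$, condition number $1/\tau$, volume $\mathcal V$ and geodesic covering regularity $\mathcal R\ge1$. For $\epsilon\in(0,1)$, let $\fM_\epsilon$ be the set of points of $[-c,c]^m$ within distance $\epsilon$ of $\fM$. The covering regularity is defined by a bound on geodesic covering numbers \cite{baraniuk09}. Since Euclidean distance is at most geodesic distance, that bound gives, for $0<\delta\le\tau$,
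\begin{equation}\label{cover}
\fM\text{ is covered by at most }N(\tau/\delta)^{\fm}\text{ balls of radius }\delta,
\qquad N=\mathcal V\,(\mathcal R\sqrt{\fm}/\tau)^{\fm}.
\end{equation}
We also have
\begin{equation}\label{reach}
\tau\le c\sqrt m.
\end{equation}
Indeed, a unit-speed geodesic $\gamma$ has $\|\gamma''\|_2\le1/\tau$ \cite[Proposition 6.1]{niyogi08}. At a point of $\fM$ farthest from the origin, this gives $0\ge(\|\gamma\|_2^2/2)''=1+\langle\gamma,\gamma''\rangle\ge1-c\sqrt m/\tau$. Nothing else about $\fM$ is used, so the theorem below holds for every compact subset of the cube that satisfies \eqref{cover} and \eqref{reach} for some $N$ and $\tau$.

In \cite{gao20}, the number $\cM\gg\fm$ is of order $\fm\log(\fm\mathcal V\mathcal R/\tau)$, and the network parameters are also specified by their orders. We let $\kappa\ge1$ bound the implied constants. With the normalization $\mathcal V\ge1$ we have $\log N\le\fm\log(\fm\mathcal V\mathcal R/\tau)$, so condition (ii) below is an explicit form of that choice of $\cM$.

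\begin{theorem}\label{th1}
Let $n\ge2$ and assume the following.
\begin{enumerate}[(i)]
\item $\nu(\fM_\epsilon)=1$, and $r\le B$ is $L$-Lipschitz on $\fM_\epsilon$.
\item $\cM\ge12\fm$ and $\kappa\cM\ge\log N$.
\item The parameters of $\cH$ satisfy
\[
2\le\cD\le\kappa\log n,\qquad
\cW\ge\frac{n^{\frac{\cM}{2(2+\cM)}}}{\kappa\log n},\qquad
\frac{n^{\frac{\cM-2}{\cM+2}}}{\kappa\log^4n}\le\cS\le\frac{\kappa\,n^{\frac{\cM-2}{\cM+2}}}{\log^4n}.
\]
\end{enumerate}
Then, with a constant $C_0$ that depends only on $\kappa$,
\begin{equation}\label{main}
\E\|\widehat R-r\|^2\le(C_0B^2+4cLm)\,n^{-2/(2+\cM)}+16L^2\epsilon^2.
\end{equation}
In particular, if $\epsilon$ is so small that
\begin{equation}\label{eps}
L^2\epsilon^2\le(B^2+cLm\cM)\,n^{-2/(2+\cM)},
\end{equation}
then, with $C=C_0+16$,
\begin{equation}\label{orig}
\E\|\widehat R-r\|^2\le C(B^2+cLm\cM)\,n^{-2/(2+\cM)}.
\end{equation}
One may take $C_0=1$ once $n^{1/(2+\cM)}$ exceeds a threshold that depends only on $\kappa$.
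\end{theorem}

Inequality \eqref{orig} is the conclusion of \cite[Theorem 2.3]{gao20}, and $C$ is universal when the implied constants are. For example, the depth, width and size chosen at the end of the proof in \cite{gao20} satisfy (iii) with $\kappa=27$. If $\kappa$ is instead allowed to depend on the manifold, the second inequality in (ii) is no restriction, and \eqref{orig} holds with $C=17$ for all large $n$.

The statement in \cite{gao20} places no condition on $\epsilon$, but its proof takes $\epsilon$ sufficiently small. The approximation bound behind that proof \cite[Theorem 1.2]{shen20} has an additive term of order at least $L\epsilon$, so it too requires \eqref{eps} up to a constant. Since $\cM<m$ in \cite{gao20}, the following standard lower bound shows that \eqref{orig} is false for fixed $\epsilon$ and large $n$. It plays no part in the proof of Theorem \ref{th1}.

\begin{proposition}\label{prop1}
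Fix $\fM$, $\epsilon$ and $L>0$, and let $\nu$ be uniform on $\fM_\epsilon$. There is $a>0$ such that, for every $n$ and every estimator $\widetilde R$, some $L$-Lipschitz density ratio $r:\fM_\epsilon\to[\frac12,\frac32]$ has $\E\|\widetilde R-r\|^2\ge a\,n^{-2/(2+m)}$.
\end{proposition}

\section{Related works}
The bound \eqref{orig} reappears in \cite{gao21}, with $m$ in place of $\fm$ inside the logarithm that defines $\cM$. Condition (ii) covers that choice too. Jiao, Shen, Lin and Huang \cite{jiao23} develop the approach of \cite{shen20} for regression near a manifold. Zheng, Shen, Lin and Huang \cite{zheng26} obtain nearly minimax bounds for density-ratio fitting with general Bregman divergences, and also treat approximate manifolds. Nakada and Imaizumi \cite{nakada20} already work with a cover of the support instead of a projection. For regression they reach the faster rate given by the Minkowski dimension, using local Taylor approximants on cubes, bounded weights and local Rademacher complexities, with constants that depend on the dimensions. These three papers have broader aims than ours, which is confined to the theorem of \cite{gao20}.

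Both of our lemmas adapt known ideas. Networks that locate a Voronoi cell by pairwise comparisons go back at least to Murphy \cite{murphy90} and Bose and Garga \cite{bose93}. The closest construction to Lemma \ref{lem1} is that of Wu and Xiu \cite{wu18}, who use two hidden layers of essentially the same widths for piecewise constant approximation. Jin \cite{jin24} gives related ReLU constructions on polytope meshes. Another elementary route to Lipschitz approximation realizes the McShane extension by a tree of maxima of logarithmic depth \cite{beck22,petersen24,hong26}. The layer-by-layer count in Lemma \ref{lem2} is the method of Bartlett, Maiorov and Meir \cite{bartlett98}, refined in \cite{bartlett19}. We apply it directly to rounded outputs and finish with the usual symmetrization and Massart's maximal inequality \cite{massart00}.

What we add is the observation that these simple tools already suffice under the network budget of \cite{gao20}, with a universal constant. The linear dependence on $L$ in \eqref{orig} comes from approximating $r$ from below and using $\int r\,\mathrm{d}\nu=1$.

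\section{Conclusion and future work}
The error bound of \cite{gao20} follows from one explicit network and one counting argument, and it holds for every depth from two up to order $\log n$. We have not optimized the number $12$ in (ii) or the constant $C_0$, which is large. Like the original theorem, ours concerns the estimator without a gradient penalty. An equally short analysis of the penalized estimator would be useful, since the particle method is driven by the gradient of the fitted ratio.

\section{Appendix}
We prove Lemmas \ref{lem1} and \ref{lem2}, then Theorem \ref{th1}, and finally Proposition \ref{prop1}.

\subsection{Proof of Lemma \ref{lem1}}
\begin{proof}
Let $\x_1,\dots,\x_K$ be the centres of the balls. Let $\Omega_j$ be the set of points of $\Omega$ whose nearest centre is $\x_j$, with ties going to the smallest index. Put $a_j=\inf_{\Omega_j}r$, or $a_j=0$ if $\Omega_j$ is empty. Define
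\begin{equation}\tag{A1}\label{A1}
R_\lambda=\sum_{j=1}^Ka_jh_j,\qquad
h_j=\sigma\Big(2-\sum_{k=1}^K\sigma(1+u_j-u_k)\Big),\qquad
u_j(\x)=\lambda\|\x-\x_j\|_2^2+j.
\end{equation}
Each difference $u_j-u_k$ is affine in $\x$. Hence \eqref{A1} is a network with hidden layers of widths $K^2$ and $K$, and its size is $(m+1)K^2+(K^2+1)K+K+1\le mK^2+5K^3$.

The term $k=j$ in $h_j$ equals $1$. Therefore $0\le h_j\le1$, and $h_j(\x)>0$ forces $u_j(\x)<u_k(\x)$ for all $k\ne j$. At each point at most one $h_j$ is nonzero, so $0\le R_\lambda\le B$ on $\mathbb{R}^m$.

Let $\x\in\Omega_j$ and $k\ne j$. If $\x_k$ is strictly farther from $\x$ than $\x_j$ is, then $u_j(\x)-u_k(\x)\to-\infty$ as $\lambda\to\infty$. Otherwise there is a tie, and $u_j(\x)-u_k(\x)=j-k\le-1$. Thus $h_j(\x)=1$ and $R_\lambda(\x)=a_j$ for all large $\lambda$. By bounded convergence,
\[
\lim_{\lambda\to\infty}\|R_\lambda-r\|^2=\sum_{j=1}^K\int_{\Omega_j}(r-a_j)^2\,\mathrm{d}\nu.
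\]
The diameter of $\Omega_j$ is at most $2\rho$, so $0\le r-a_j\le\min\{r,2L\rho\}$ on $\Omega_j$. The integrand is therefore at most $(2L\rho)^2$, and also at most $2L\rho\,r$. Since $\int r\,\mathrm{d}\nu=1$, both bounds follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}
We use Warren's inequality \cite{warren68} in the form of \cite[Theorem 8.3]{anthony99}. If $P_1,\dots,P_J$ are real polynomials of degree at most $d\ge1$ in $s\le J$ variables, then the vector $(\mathbf 1\{P_i(\phi)>0\})_{i\le J}$ takes at most $2(2eJd/s)^s$ values as $\phi$ ranges over $\mathbb{R}^s$. In particular it takes at most $(11Jd)^s$ values, and this last bound is trivially true when $J<s$.

\begin{proof}
Put $\eta=2B/n$, and let $[R]=\eta\lceil R/\eta\rceil$ be $R$ rounded up to a multiple of $\eta$. We first show that, for any points $\z_1,\dots,\z_{2n}$,
\begin{equation}\tag{A2}\label{A2}
\#\big\{([R](\z_1),\dots,[R](\z_{2n})):R\in\cH\big\}\le(10n\cS)^{4\cD\cS}.
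\end{equation}
Every unit has a bias, so a network in $\cH$ has at most $\cS$ units, counting the output. There are thus at most $(\cS+1)^{\cD}\le2^{\cD\cS}$ possible lists of layer widths. Fix one, and let $\phi$ be the vector of its at most $\cS$ parameters.

We split the parameter space into classes, one layer at a time. Suppose that, within a class, each unit of the layers before the $k$th has a fixed state (positive or zero) at each $\z_i$. On this class, the input to a unit of layer $k$ at $\z_i$ is a fixed polynomial in $\phi$ of degree at most $k\le\cS$. If layer $k$ is hidden, split the class according to which of these at most $2n\cS$ polynomials are positive. If it is the output layer, split according to which of the $4n^2$ polynomials $R(\z_i)-j\eta$, $-n\le j<n$, are positive. This determines every $[R](\z_i)$ when $\|R\|_\infty\le2B$. By Warren's inequality with $J\le4n^2\cS$, each step splits a class into at most $(44n^2\cS^2)^{\cS}$ parts. There are at most $\cD+1\le2\cD$ steps, so the left side of \eqref{A2} is at most $2^{\cD\cS}(44n^2\cS^2)^{2\cD\cS}\le(10n\cS)^{4\cD\cS}$.

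Now let $Z_i=(X_i,Y_i)$ and $\ell_R(\x,\y)=R(\x)^2-2R(\y)$. Since $q=rp$,
\[
\fB(R):=\E\,\ell_R(Z_1)=\|R-r\|^2-\|r\|^2.
\]
For each fixed $R\in\cH$ we have $\E\,\widehat\fB(\widehat R)\le\E\,\widehat\fB(R)=\fB(R)$. Let $(Z_i')$ be an independent copy of $(Z_i)$, and let $\xi_i$ be independent uniform signs. Then
\begin{align}
\E\|\widehat R-r\|^2-\inf_{R\in\cH}\|R-r\|^2
&\le\E\sup_{R\in\cH}\big(\fB(R)-\widehat\fB(R)\big)\notag\\
&\le\E\sup_{R\in\cH}\frac1n\sum_{i=1}^n\big(\ell_R(Z_i')-\ell_R(Z_i)\big)
\le\frac2n\,\E\sup_{R\in\cH}\sum_{i=1}^n\xi_i\ell_R(Z_i).\tag{A3}\label{A3}
\end{align}
The second step is Jensen's inequality. The third holds because exchanging $Z_i$ and $Z_i'$ changes the sign of the $i$th term and preserves the joint law. The suprema are measurable, since by continuity they may be taken over countably many parameter values.

Condition on the data. Since $B\ge1$ and $|R|,|[R]|\le2B$, we have
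\[
|\ell_R-\ell_{[R]}|\le(4B+2)\eta\le12B^2/n,\qquad|\ell_{[R]}|\le b:=8B^2.
\]
By \eqref{A2}, the vectors $(\ell_{[R]}(Z_i))_{i\le n}$ form a set $A\subseteq[-b,b]^n$ with $\log|A|\le4\cD\cS\log(10n\cS)$. For $\theta>0$, Jensen's inequality gives
\[
\exp\Big(\theta\,\E_\xi\max_{v\in A}\sum_i\xi_iv_i\Big)\le\sum_{v\in A}\prod_i\cosh(\theta v_i)\le|A|\,e^{n\theta^2b^2/2}.
\]
Optimizing over $\theta$ bounds the expected maximum by $b\sqrt{2n\log|A|}$. Hence \eqref{A3} is at most
\[
\frac{24B^2}{n}+16\sqrt8\,B^2\sqrt{\frac{\cD\cS\log(10n\cS)}{n}},
\]
and the lemma follows because $24+16\sqrt8<70$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\begin{proof}
Put $t=n^{1/(2+\cM)}$. Choose $t_0\ge e^{30\kappa}$, depending only on $\kappa$, such that every $n\ge t_0$ satisfies
\begin{equation}\tag{A4}\label{A4}
(70\kappa)^2\log(10\kappa n^2)\le\log^3n,\qquad6\kappa\log^4n\le n^{1/12}.
\end{equation}
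If $t<t_0$, then $|\widehat R-r|\le3B$ gives \eqref{main} with $C_0=9t_0^2$. From now on let $t\ge t_0$, so that $n\ge t_0$ as well. We prove \eqref{main} with $C_0=1$.

By (iii), $\cS\le\kappa nt^{-4}/\log^4n\le\kappa n$. By \eqref{A4}, the last term in Lemma \ref{lem2} is then at most
\[
70\kappa B^2t^{-2}\sqrt{\log(10\kappa n^2)/\log^3n}\le B^2t^{-2}.
\]
It remains to show that
\begin{equation}\tag{A5}\label{A5}
\inf_{R\in\cH}\|R-r\|^2\le4cLm\,t^{-2}+16L^2\epsilon^2.
\end{equation}

Suppose first that $m>t^{\cM/3}$. Then $\sqrt m\ge t^2$, because $\cM\ge12$. One ball of radius $c\sqrt m$ covers $\fM_\epsilon$, so Lemma \ref{lem1} gives a constant in $[0,B]$ with squared error at most $2cL\sqrt m\le2cLm\,t^{-2}$. This constant lies in $\cH$: take any member of $\cH$, make the constant its output bias, and set its other parameters to zero.

Suppose next that $m\le t^{\cM/3}$, and put $\delta=\tau t^{-2}$. By \eqref{cover}, (ii) and $t\ge e^{30\kappa}$, the set $\fM_\epsilon$ is covered by
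\[
K\le Nt^{2\fm}\le e^{\kappa\cM}t^{\cM/6}\le t^{\cM/5}
\]
balls of radius $\rho=\delta+\epsilon$. Since $\cM\ge12$, we have $5\cM/6\le\cM-2$ and $t^{\cM/10}\ge n^{1/12}\ge6\kappa\log^4n$. Consequently,
\[
K^2\le\frac{t^{\cM/2}}{t^{\cM/10}}\le\frac{t^{\cM/2}}{\kappa\log n}\le\cW,
\qquad
mK^2+5K^3\le6t^{11\cM/15}=\frac{6t^{5\cM/6}}{t^{\cM/10}}\le\frac{t^{\cM-2}}{\kappa\log^4n}\le\cS.
\]
Thus all the networks $R_\lambda$ of Lemma \ref{lem1} lie in $\cH$. If $\epsilon\le\delta$, then $2L\rho\le4L\tau t^{-2}\le4cLm\,t^{-2}$ by \eqref{reach}. If $\epsilon>\delta$, then $(2L\rho)^2\le16L^2\epsilon^2$. This proves \eqref{A5}, and hence \eqref{main}. Finally, \eqref{main} and \eqref{eps} give \eqref{orig}, because $C_0\ge1$ and $\cM\ge4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}
\begin{proof}
The set $\fM_\epsilon$ contains an $m$-dimensional cube. Divide it into $k^m$ congruent cubes $Q_j$, where $k=\lceil n^{1/(2+m)}\rceil$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^m$, integral zero and $|\psi|\le1$. Let $\psi_j$ be $\psi$ rescaled to $Q_j$ and multiplied by $\beta/k$. For a sufficiently small $\beta\in(0,\frac12]$ independent of $n$, all the functions
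\[
r_\omega=1+\sum_j\omega_j\psi_j,\qquad\omega\in\{0,1\}^{k^m},
\]
are $L$-Lipschitz density ratios on $\fM_\epsilon$ with values in $[\frac12,\frac32]$. Moreover $\|\psi_j\|^2=a'k^{-m-2}$, where $a'\in(0,\frac14]$ is independent of $n$.

The Kullback--Leibler divergence is additive over independent observations and is at most the $\chi^2$ divergence. Flipping one $\omega_j$ therefore changes the law of the data by at most $2n\|\psi_j\|^2\le\frac12$ in Kullback--Leibler divergence, and by at most $\frac12$ in total variation by Pinsker's inequality. Following Assouad's method \cite[Section 2.7]{tsybakov09}, draw $\omega$ uniformly. Any guess of $\omega_j$ from the data is then wrong with probability at least $\frac14$. Guess $\omega_j$ according to which of $1$ and $1+\psi_j$ is closer to $\widetilde R$ in $L^2(Q_j,\nu)$. A wrong guess forces $\int_{Q_j}(\widetilde R-r_\omega)^2\,\mathrm{d}\nu\ge\|\psi_j\|^2/4$. Summing over $j$, the risk averaged over $\omega$ is at least $a'/(16k^2)\ge(a'/64)\,n^{-2/(2+m)}$.
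\end{proof}

\end{document}
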